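# Asymptotically Doubling the Guaranteed Capacity of an Analog Feedback Memory for Vectors in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**—Atiya and Abu-Mostafa proved that a continuous-time two-layer feedback network with $n$ hidden and $d$ visible neurons can store any $n+1$ analog vectors as asymptotically stable equilibria. Their upper bound on the capacity is about $2n$. We prove that the same network can store every set of at most $(2-13/\sqrt d)\,n-2d$ vectors in general position. This meets the upper bound asymptotically when $d$ and $n/d$ tend to infinity. More generally, if any $k+1$ of the vectors are affinely independent, where $1\le k\le d$, then $n+(k-13\sqrt k)\,n/d-k-d$ vectors can be stored. For tanh neurons we prove that this hypothesis cannot guarantee more than $n+1+(k+1)n/d$. In particular, for tanh neurons and arbitrary vectors, the figure $n+1$ cannot be raised by more than $2n/d$. The construction uses large weights, and the stability obtained is local.

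## I. INTRODUCTION

An analog associative memory holds prescribed real vectors as attracting equilibria of a dynamical system, such as the continuous network of Hopfield [1]. Atiya and Abu-Mostafa [2] studied a loop formed by a visible layer of $d$ neurons and a hidden layer of $n$ neurons. Their main theorem [2, Theorem 3] says that any $n+1$ vectors can be stored. By counting parameters they also bounded the capacity by $2n+1+n/d$. Their design obtains stability by saturating the hidden layer, and fits the vectors with the hidden-to-visible weights. To approach $2n$, the visible-to-hidden weights must take part in the fitting as well. The hidden neurons then cannot all be saturated, and another source of stability is needed.

Related work on feedforward networks deals with the fitting alone. Baum [3], Sontag [4], and Bubeck *et al.* [5] used first-layer weights to fit scalar outputs at more points than there are neurons. Madden and Thrampoulidis [6] treated smooth activations and also vector outputs. With as many outputs as inputs, their results give about $n$ points. Attractors of overparameterized autoencoders were studied in [7] and [8]. The memory of Ramsauer *et al.* [9] uses one hidden unit for each pattern. The two-layer network of [10] has exponentially many stable states, but their locations cannot be prescribed independently. We know of no earlier improvement of the guarantee $n+1$ for exact and stable storage in the network of [2].

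Call a set *$k$-independent* if each of its subsets with at most $k+1$ elements is affinely independent. Every set is 1-independent, and $d$-independence is general position. Let $C_k(n,d)$ be the supremum of the integers $M$ such that every $k$-independent set of at most $M$ vectors in $(-1,1)^d$ can be stored. For tanh neurons and $1\le k\le d$ we prove

$$
n+\frac{(k-13\sqrt k)\,n}{d}-k-d\;\le\;C_k(n,d)\;\le\;n+1+\frac{(k+1)\,n}{d}. \tag{1}
$$

The lower bound holds for a wide class of sigmoids. For $k=d$, (1) closes the gap of a factor of two left in [2], in the limit $d\to\infty$, $n/d\to\infty$. For $k=1$ we do not raise the guarantee $n+1$, but (1) shows that it is nearly optimal when $d$ is large.

Several ingredients come from earlier work. The staircase of saturated neurons and the reduction of stability to a loop matrix are from [2]. Passing nearby hyperplanes through groups of data points goes back to [3] (see also [5]), and placing data on the steep part of a sigmoid goes back to [4]. We also use the diagonal scaling theorem of Fisher and Fuller [11] and a transcendence theorem of Ax [12]. The main new step is an arrangement of hyperplanes in which a whole group of unsaturated memories shares one feedback matrix, so that two extra neurons stabilize the entire group.

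Section II describes the network and proves the upper bound. Section III reduces the design of the weights to a problem about hyperplanes. Section IV solves that problem and derives the capacity. Section V gives the conclusions.

## II. THE NETWORK

The potentials $u^{(1)}\in\mathbb R^n$ of the hidden layer and $u^{(2)}\in\mathbb R^d$ of the visible layer obey

$$
\begin{aligned}
\dot u^{(1)}&=-u^{(1)}+W^{(1,2)}f(u^{(2)})+\theta^{(1)},\\
\dot u^{(2)}&=-u^{(2)}+W^{(2,1)}f(u^{(1)})+\theta^{(2)}.
\end{aligned} \tag{2}
$$

In the notation of [2], $n=N_1$ and $d=N_2$. The function $f$ acts componentwise. We assume throughout that it is continuously differentiable and that

$$
f'>0,\qquad f(0)=0,\qquad f(\pm\infty)=\pm1,\qquad \lim_{|u|\to\infty}uf'(u)=0. \tag{3}
$$

Both $\tanh u$ and $(2/\pi)\arctan u$ qualify. A finite set $Y\subset(-1,1)^d$ *can be stored* if, for one choice of weights and thresholds, each $y\in Y$ equals $f(u^{(2)})$ at an asymptotically stable equilibrium.

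Let $a_j(y)$ be the $j$th component of $W^{(1,2)}y+\theta^{(1)}$. It is an arbitrary affine function of $y$. Let $b_j$ be the $j$th column of $W^{(2,1)}$, and write $\theta=\theta^{(2)}$. Then $y$ is the visible output at an equilibrium exactly when

$$
f^{-1}(y)=\theta+\sum_{j=1}^n b_j f(a_j(y)). \tag{4}
$$

### A. A Limitation

The next theorem reduces to the count in [2] when $k=d$. For $k<d$ we place the vectors in a $k$-dimensional subspace. Each vector then has only $k$ degrees of freedom, and we must show that it nevertheless uses up $d$ parameters.

*Theorem 1:* If $f=\tanh$ and $1\le k\le d$, then $C_k(n,d)\le n+1+(k+1)n/d$.

*Proof:* We use the following case of Ax's theorem [12, Theorem 3]. Let $\xi_1,\dots,\xi_N$ be real-analytic functions on an open ball, and suppose that no nontrivial rational linear combination of them is constant. Then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi_1,\dots,\xi_N,e^{\xi_1},\dots,e^{\xi_N})\ge N+\rho, \tag{5}
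$$

where $\rho$ is the generic rank of their Jacobian matrix.

Choose nonzero linear forms $L_1,\dots,L_d$ on $\mathbb R^k$ that span the dual space and satisfy $L_i\ne\pm L_j$ for $i\ne j$. Put $y(s)=(L_1(s),\dots,L_d(s))$ and $\Omega=\{s:y(s)\in(-1,1)^d\}$. For almost every $(s_1,\dots,s_M)\in\Omega^M$, the vectors $y(s_m)$ are distinct and form a $k$-independent set. Suppose that all these sets can be stored.

Each $a_j(y(s))$ is an affine function of $s$. On the vectors $y(s)$, equation (4) therefore involves only a parameter vector $p\in\mathbb R^P$, where

$$P=n(k+1)+nd+d.$$

The tuples $(s_1,\dots,s_M,p)$ that satisfy (4) at every $y(s_m)$ form a real-analytic set. Such a set is a countable union of analytic submanifolds [13]. Its projection to $\Omega^M$ is not a null set, so by Sard's theorem the projection is a submersion at some point of one of these manifolds. Hence, on some open ball in $\Omega^M$, a solution $p$ can be chosen as an analytic function of $(s_1,\dots,s_M)$. On this ball define

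$$
\tau_{mi}=\log\frac{1+L_i(s_m)}{1-L_i(s_m)},\qquad \eta_{mj}=2a_j(y(s_m)).
$$

Equation (4) becomes

$$
\tfrac12\tau_{mi}=\theta_i+\sum_j (b_j)_i\,\frac{e^{\eta_{mj}}-1}{e^{\eta_{mj}}+1}. \tag{6}
$$

The $2Md$ polynomials $1\pm L_i(s_m)$ are irreducible and pairwise nonproportional. By unique factorization, the $Md$ functions $\tau_{mi}$ are rationally independent modulo constants. Their Jacobian has rank $Mk$. Adjoin to them a maximal collection of the $\eta_{mj}$ that preserves this independence, say $E$ functions.

Let $\mathbb F$ be the field generated over $\mathbb R$ by the $Mk$ coordinates, the $P$ components of $p$, and the exponentials of the $E$ adjoined functions. Its transcendence degree is at most $Mk+P+E$, and it contains every $\eta_{mj}$ and every $e^{\tau_{mi}}$. By maximality, each $\eta_{mj}$ is a constant plus a rational combination of the $Md+E$ selected functions. Thus each $e^{\eta_{mj}}$ is algebraic over $\mathbb F$, and by (6) so is each $\tau_{mi}$. Applying (5) to the selected functions gives

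$$Md+E+Mk\le Mk+P+E.$$

Hence $M\le P/d$, which is the assertion. ∎

### B. Conditions for Stability

Let $D(y)$ be the diagonal matrix with the positive entries $f'(f^{-1}(y_i))$. Define the $d\times d$ *loop matrix*

$$
K(y)=D(y)\sum_{j=1}^n f'(a_j(y))\,b_j\nabla a_j^T. \tag{7}
$$

*Lemma 1:* Suppose that $y$ satisfies (4), and that each eigenvalue of $K(y)$ is either real and negative or of modulus less than one. Then the equilibrium is asymptotically stable.

*Proof:* We linearize as in [2, Theorem 2]. Let $\zeta\ne-1$ be an eigenvalue of the Jacobian of (2), with eigenvector $(v_1,v_2)$. With $\Lambda=\operatorname{diag}f'(a_j(y))$,

$$W^{(1,2)}D(y)v_2=(\zeta+1)v_1,\qquad W^{(2,1)}\Lambda v_1=(\zeta+1)v_2.$$

It follows that $v_2\neq0$ and that $D(y)v_2$ is an eigenvector of $K(y)$ with eigenvalue $(\zeta+1)^2$. So $\zeta+1$ is purely imaginary or has modulus less than one. In both cases $\operatorname{Re}\zeta<0$. ∎

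Thus the loop gain may be arbitrarily large, provided that the spectrum of $K(y)$ is real and negative. We arrange this with the theorem of Fisher and Fuller [11] (see also [14]), in the following form.

*Lemma 2:* Let $U$ be a real $d\times d$ matrix whose leading principal minors are positive. Put $\Delta_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{d-1})$. For all sufficiently small $\epsilon>0$, the matrix $\Delta_\epsilon U$ has $d$ distinct positive eigenvalues.

*Proof:* Let $m_i$ be the $i$th leading minor, with $m_0=1$. The characteristic polynomial of $\Delta_\epsilon U$ is

$$\sum_{i=0}^d(-1)^i\epsilon^{i(i-1)/2}\,(m_i+O(\epsilon))\,\zeta^{d-i}.$$

Put $\zeta=\epsilon^{h-1/2}$, where $0\le h\le d$ is an integer. The exponent of $\epsilon$ in the $i$th term is $(i-h)^2/2$ plus a quantity independent of $i$. For small $\epsilon$ the polynomial therefore has sign $(-1)^h$ at this point. This gives $d$ sign changes on the positive axis. ∎

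## III. DESIGNING THE WEIGHTS

Each hidden neuron will be a steep sigmoid across a hyperplane $\ell_j=0$. Call a memory *active* if it lies on at least one of these hyperplanes, and *saturated* otherwise. We fit the saturated memories with the hidden-to-visible weights, and the active ones by small displacements of the hyperplanes. We use the convention $\operatorname{sign}0=0$.

*Theorem 2:* Let $Y\subset(-1,1)^d$ be finite. Suppose that affine functions $\ell_1,\dots,\ell_n$ and vectors $c_1,\dots,c_n\in\mathbb R^d$ have the following properties.

(i) $\sum_j c_j\operatorname{sign}\ell_j(y)=0$ for every $y\in Y$.

(ii) The functions $1,\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_n$ span all real functions on the set of saturated memories.

(iii) For each $j$, the set $\{y\in Y:\ell_j(y)=0\}$ is affinely independent.

(iv) For each active $y$, all leading principal minors of

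$$U(y)=\sum_{j\in J(y)}c_j\nabla\ell_j^T,\qquad J(y)=\{j:\ell_j(y)=0\},$$

are positive.

Then $Y$ can be stored with $n$ hidden neurons.

*Proof:* We take $a_j=\lambda\ell_j+w_j$, with $w_j$ affine and $\lambda$ large. Let $p$ collect $\theta$, the $b_j$, and the coefficients of the $w_j$. Define $F_\lambda(p)\in(\mathbb R^d)^Y$ by

$$F_\lambda(p)(y)=\theta+\sum_j b_jf(\lambda\ell_j(y)+w_j(y))-f^{-1}(y).$$

By (3), as $\lambda\to\infty$ the map $F_\lambda$ converges, together with its first derivatives and uniformly for bounded $p$, to

$$
F_\infty(p)(y)=\theta+\sum_j b_j\operatorname{sign}\ell_j(y)+\sum_{j\in J(y)}b_jf(w_j(y))-f^{-1}(y).
$$

*1) A zero of $F_\infty$.* For active $y$, the matrix $D(y)U(y)$ has positive leading principal minors. Since $Y$ is finite, Lemma 2 gives one positive diagonal matrix $\Delta$ such that each $\Delta D(y)U(y)$ has $d$ distinct positive eigenvalues.

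By (ii), choose $\theta$ and vectors $b_j^0$ so that the residual

$$R(y)=f^{-1}(y)-\theta-\sum_jb_j^0\operatorname{sign}\ell_j(y)$$

vanishes at all saturated memories. Set

$$b_j=b_j^0-\mu\Delta c_j,\qquad\mu>0.$$

By (i), replacing $b_j^0$ by $b_j$ does not change the residual anywhere on $Y$. It remains to solve

$$
\sum_{j\in J(y)}b_jx_j(y)=R(y),\qquad x_j(y)=f(w_j(y)), \tag{8}
$$

at each active $y$. Since $U(y)$ is nonsingular, some $d$ of the vectors $c_j$, $j\in J(y)$, form a basis. Also $b_j/\mu\to-\Delta c_j$ as $\mu\to\infty$. For large $\mu$ the corresponding $b_j$ thus form a basis, and the linear system in (8) has a solution with $x_j(y)=O(1/\mu)$. These numbers eventually lie in $(-1,1)$. By (iii), there are affine functions $w_j$ with $w_j(y)=f^{-1}(x_j(y))$ whenever $j\in J(y)$. This gives a zero $p^*$ of $F_\infty$.

For active $y$ put

$$K^*(y)=D(y)\sum_{j\in J(y)}f'(w_j(y))\,b_j\nabla\ell_j^T.$$

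As $\mu\to\infty$, $K^*(y)/\mu$ tends to $-f'(0)\Delta D(y)U(y)$. Having $d$ distinct negative eigenvalues is an open property of real matrices. Fix $\mu$ so large that every $K^*(y)$ has this property.

*2) A zero of $F_\lambda$.* The derivative of $F_\infty$ at $p^*$ is onto. Indeed, by (ii), variations of $\theta$ and the $b_j$ produce arbitrary variations at the saturated memories. Variations of the $w_j$ have no effect there. They produce arbitrary variations at the active memories, because of (iii), the positivity of $f'$, and the fact that the $b_j$ with $j\in J(y)$ span $\mathbb R^d$.

Let $Q$ be a right inverse of this derivative. On any sufficiently small closed ball about the origin, the map $h\mapsto h-F_\lambda(p^*+Qh)$ is a contraction of the ball into itself once $\lambda$ is large. Hence there are parameters $p_\lambda\to p^*$ with $F_\lambda(p_\lambda)=0$. With these parameters every $y\in Y$ satisfies (4) exactly.

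*3) Stability.* At $p_\lambda$ the loop matrix is

$$K(y)=D(y)\sum_jf'(\lambda\ell_j(y)+w_j(y))\,b_j(\lambda\nabla\ell_j+\nabla w_j)^T.$$

The terms with $\ell_j(y)\ne0$ tend to zero, by the last condition in (3). Thus $K(y)\to0$ for saturated $y$, and $K(y)/\lambda\to K^*(y)$ for active $y$. For large $\lambda$, Lemma 1 applies at every memory. ∎

The theorem of [2] is the case with no active memories. Given at most $n+1$ vectors, order them by a linear form that separates them. Put a level hyperplane of this form between each consecutive pair, keep any unused hyperplanes away from the vectors, and take all $c_j=0$. The resulting *staircase* of sign functions, together with the constant, spans all functions on the vectors. Hence

$$C_k(n,d)\ge n+1. \tag{9}$$

## IV. THE CAPACITY OF THE NETWORK

### A. Clusters of Hidden Neurons

Let $Y$ be $k$-independent. We build the hyperplanes in *clusters*. A cluster is specified by the following data.

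- A set $\Gamma\subset Y$ of at most $k$ vectors. It is the disjoint union of a *base* $S$, one vector called the *anchor*, and a possibly empty set of *links*.
- Affine functions $g_1,\dots,g_h$ that vanish on $S$, called *units*. Each link belongs to one unit of the cluster, as either a positive or a negative link.

We require, for each $j$,

$$
\begin{aligned}
g_j&>1&&\text{at its positive links},\\
g_j&<-1&&\text{at its negative links},\\
|g_j|&<1&&\text{at the other links of the cluster}.
\end{aligned} \tag{10}
$$

*Lemma 3:* For such a cluster there are affine functions $\ell_0,\dots,\ell_h$ with the following properties.

a) The zero set in $Y$ of each $\ell_j$ is $S$, and $\ell_j-\ell_0=g_j$ for $j\ge1$.

b) For $j\ge 1$, the function $\operatorname{sign}\ell_j-\operatorname{sign}\ell_0$ equals $2$ at the positive links of $g_j$, equals $-2$ at its negative links, and vanishes on the rest of $Y$.

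c) The common sign of the $\ell_j$ at the anchor can be chosen freely, without changing any sign elsewhere on $Y$.

*Proof:* By $k$-independence, $\Gamma$ is affinely independent and its affine hull contains no other vector of $Y$. So there is an affine function $\chi$ whose zero set in $Y$ is exactly $\Gamma$. Choose an affine function $v$ equal to $0$ on $S$, to $-1$ at the positive links, and to $1$ at the negative links. At the anchor, give $v$ the desired sign and a modulus larger than all the $|g_j|$ there. Put

$$\ell_0=H\chi+v,\qquad \ell_j=\ell_0+g_j.$$

For large $H$, all these functions have the sign of $\chi$ on $Y\setminus\Gamma$. On $\Gamma$ the assertions follow from (10). ∎

A cluster with $h$ units thus uses $h+1$ neurons. Give each unit $g_j$ an *output vector* $\gamma_j\in\mathbb R^d$, and set $c_j=\gamma_j$ and $c_0=-\sum_j\gamma_j$. The cluster then contributes

$$\sum_{j=1}^h\gamma_j\,(\operatorname{sign}\ell_j-\operatorname{sign}\ell_0) \tag{11}$$

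to the sum in (i). Its contribution to $U(y)$ is

$$\sum_{j=1}^h\gamma_j\nabla g_j^T\quad\text{if }y\in S,\qquad 0\quad\text{otherwise}. \tag{12}$$

### B. The Lower Bound

*Theorem 3:* Let $f$ satisfy (3). Let $q\ge3$ and $r\ge2$ be integers with $(q+2)r<k\le d$, and put

$$\nu=d+1+\left\lceil\frac{d+1}{r}\right\rceil+4(r-1)+2q.$$

Then

$$
C_k(n,d)\ge n-d+(q-2)(r-1)\left\lfloor\frac n\nu\right\rfloor. \tag{13}
$$

*Proof:* Let $T=\lfloor n/\nu\rfloor$, and let $M$ be the right side of (13). By (9) we may assume $T\ge1$. A $k$-independent set can be enlarged by any vector outside finitely many proper affine subspaces. It is therefore enough to store a $k$-independent set $Y$ of exactly $M$ vectors. We shall verify the conditions of Theorem 2.

*1) Dividing the memories.* Put

$$\sigma=\left\lceil\frac{d+1}{r}\right\rceil+2(r-1)+q.$$

Divide $Y$ into

- $T$ *blocks* $A_1,\dots,A_T$, each arranged as a table with $q$ rows and $r$ columns;
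- links $z_{t,i}$, for $1\le t<T$ and $0\le i\le d$;
- $T\sigma$ anchors;
- $n-T\nu+1$ *free* vectors.

The total is $n-d+T(qr-2(r-1)-q)=M$, as required.

We choose the rows first, in such a way that each row $G$ admits an affine function $\psi_G$ with

$$\psi_G|_G=0,\qquad \partial\psi_G/\partial y_1\ne0. \tag{14}$$

To form a row, take $r+1$ unused vectors $y^0,\dots,y^r$. These exist because the blocks do not exhaust $Y$, and they are affinely independent. The first coordinate vector $e_1$ has at most one representation $\sum\alpha_ly^l$ with $\sum\alpha_l=0$. If it has one, return a vector with $\alpha_l\neq0$ to the pool. Otherwise return any one of the vectors. Then $e_1$ is not parallel to the affine hull of the remaining $r$ vectors, which gives (14).

*2) The clusters.* Fix a block $A_t$. Extend it to an affine basis of $\mathbb R^d$, indexed by $0,\dots,d$, and let $\beta_0,\dots,\beta_d$ be the barycentric coordinate functions. For a row $G$, let $I_G$ be the set of indices of its vectors. The block receives three kinds of units.

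*Main units.* There is a unit $g_{t,i}$ for each $i=0,\dots,d$, to be specified in step 3. Its base is $A_t\setminus G$ if $i\in I_G$, and is $A_t$ if $i$ belongs to no row. Its positive link is $z_{t,i}$ if $t<T$, and its negative link is $z_{t-1,i}$ if $t>1$. Its output vector $\gamma_i$ does not depend on $t$. For each row $G$, the $r$ units with $i\in I_G$ form a cluster. The remaining units are packed into as few clusters of at most $r$ units as possible. This makes $\lceil(d+1)/r\rceil$ clusters.

*Column units.* For $h=1,\dots,r-1$, let $\phi_{t,h}$ be the sum of the barycentric coordinates of the vectors in column $h$. It equals $1$ on that column and $0$ on the rest of $A_t$. We use the unit $\phi_{t,h}-1$ with the column as its base, and the unit $\phi_{t,h}$ with the rest of $A_t$ as its base. Each forms its own cluster, without links. Both have the same output vector $\gamma'_h$.

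*Row units.* For each row $G$, the unit $\psi_G$ forms its own cluster, with base $G$, without links, and with an output vector $\delta_G$.

Each block thus has $\sigma$ clusters and $d+1+2(r-1)+q$ units, and so uses $\nu$ neurons. Give every cluster its own anchor. Then every set $\Gamma$ has at most $qr+2r+1\le k$ elements.

The remaining $n-T\nu$ neurons form a staircase for the free vectors. Their hyperplanes are chosen to miss $Y$, and their vectors $c_j$ are zero.

*3) Choosing the main units.* For fixed $t$, let each $g_{t,i}$ range over the vector space of affine functions that vanish on its base. Since each $\Gamma$ is affinely independent, conditions (10) define a nonempty open subset of the product of these spaces. We require in addition that, for each row $G$ of $A_t$, the $d$ vectors

$$
\nabla g_{t,i}\quad(i\notin I_G),\qquad\nabla\phi_{t,h}\quad(1\le h<r) \tag{15}
$$

form a basis of $\mathbb R^d$.

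Their determinant is a polynomial on the product space. To see that it is not identically zero, take $g_{t,i}=\beta_i$, which vanishes on the required base. Subtracting from $\phi_{t,h}$ the coordinates that belong to other rows leaves the coordinate of the vector of $G$ in column $h$. So the vectors (15) span the same space as $d$ of the $d+1$ gradients $\nabla\beta_i$, and any $d$ of these gradients form a basis.

The zero sets of finitely many nonzero polynomials cannot cover a nonempty open set. We can therefore satisfy (10) and all the basis conditions together. Fix such a choice, and apply Lemma 3 to each cluster. The active memories are then exactly the vectors in the blocks. Condition (iii) holds because the bases are affinely independent.

*4) Condition (i).* Units without links contribute zero to (11). Let $s_{t,i}$ be half the sign difference that Lemma 3b) associates with $g_{t,i}$. On $Y$,

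$$s_{t,i}=\mathbf 1_{z_{t,i}}-\mathbf 1_{z_{t-1,i}}, \tag{16}$$

where $\mathbf 1_z$ is the indicator of $z$, and the terms with first index $0$ or $T$ are omitted. The sum in (i) is $2\sum_i\gamma_i\sum_{t=1}^Ts_{t,i}$, which telescopes to zero. This holds for every choice of the output vectors and of the anchor signs.

*5) Condition (ii).* The partial sums of (16) over $t$ show that the indicator of every link lies in the span of the sign functions. It remains to span all functions on the anchors and the free vectors.

Evaluate at these vectors the function $\operatorname{sign}\ell_0$ of each cluster, the staircase functions, and the constant $1$. This gives a square matrix. By Lemma 3c), the entry belonging to a cluster and its own anchor can be set to $1$ or $-1$ without changing any other entry.

The determinant is a polynomial of degree at most one in each of these $T\sigma$ entries. The coefficient of their product is, up to sign, the determinant of the staircase functions and the constant on the free vectors. This coefficient is nonzero. A nonzero polynomial of degree at most one in each variable cannot vanish on all of $\{-1,1\}^{T\sigma}$. Hence some choice of the anchor signs makes the matrix nonsingular, and (ii) follows.

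*6) Condition (iv).* Let $y$ lie in row $G$ of block $A_t$. It belongs to the base of $g_{t,i}$ exactly when $i\notin I_G$. For each $h$ it belongs to the base of exactly one of the two column units, and these two units have the same gradient and output vector. By (12),

$$U(y)=V_G+\delta_G\nabla\psi_G^T, \tag{17}$$

where

$$V_G=\sum_{i\notin I_G}\gamma_i\nabla g_{t,i}^T+\sum_{h=1}^{r-1}\gamma'_h\nabla\phi_{t,h}^T.$$

In particular, $U(y)$ is the same for all $r$ memories in $G$.

For $1\le m\le d$, take the leading $m\times m$ submatrix of $V_G$ and replace its last row by the first $m$ entries of $\nabla\psi_G^T$. Call the resulting determinant $P_{G,m}$. As a polynomial in the entries of $V_G$, it is nonzero. Indeed, if the $l$th row of $V_G$ is $e_{l+1}^T$ for all $l<m$, it equals $\pm\partial\psi_G/\partial y_1$, which is nonzero by (14).

Because (15) is a basis, the linear map from the output vectors $(\gamma_i,\gamma'_h)$ to $V_G$ is onto the space of all $d\times d$ matrices. So $P_{G,m}$ is also a nonzero polynomial in these output vectors. Choose them so that none of the finitely many $P_{G,m}$, over all rows of all blocks, vanishes.

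The $m$th leading principal minor of (17) is an affine function of the first $m$ components of $\delta_G$, since the added matrix has rank at most one. The coefficient of the $m$th component is $P_{G,m}\ne0$. We can therefore choose the components of $\delta_G$ in order, so that each successive minor is positive. Since $\delta_G$ affects no other row, this can be done for all rows. This proves (iv), and Theorem 2 completes the proof. ∎

### C. The Main Estimate

*Theorem 4:* Let $f$ satisfy (3), and let $1\le k\le d$. Then

$$
C_k(n,d)\ge\max\left\{n+1,\;\;n+\frac{(k-13\sqrt k)\,n}{d}-k-d\right\}.
$$

*Proof:* For $k\le169$ this follows from (9). Otherwise take

$$r=\lceil\sqrt k\,\rceil,\qquad q=\lfloor(k-1)/r\rfloor-2.$$

Then $(q+2)r<k$ and $3\le k/r-3\le q\le\sqrt k-2$. Consequently

$$k\ge(q-2)(r-1)\ge(k/r-5)(r-1)\ge k-6\sqrt k.$$

Using $\lceil(d+1)/r\rceil\le d/r+1$ and $k\le d$, we also get

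$$\nu\le d+\frac d{\sqrt k}+6\sqrt k\le d\left(1+\frac7{\sqrt k}\right).$$

Therefore $(q-2)(r-1)/\nu\ge(k-13\sqrt k)/d$. Substitute $\lfloor n/\nu\rfloor\ge n/\nu-1$ in (13), and combine the result with (9). ∎

Theorems 1 and 4 together give (1), and with it the following.

*Corollary:* Let $f=\tanh$.

a) If $d\to\infty$ and $n/d\to\infty$, then $C_d(n,d)=(2+o(1))\,n$.

b) If $k\le d$, $k\to\infty$ and $kn/d^2\to\infty$, then $C_k(n,d)-n=(1+o(1))\,kn/d$.

c) For all $n$ and $d$, $\;n+1\le C_1(n,d)\le n+1+2n/d$.

*Remarks:*

a) For moderate dimensions Theorem 3 should be used directly. With $q=3$ and $r=2$, it improves on $n+1$ by a positive multiple of $n$ for every fixed $d\ge k\ge11$ and large $n$. With $d=k=1000$, $q=43$ and $r=22$, it gives $n-1000+861\lfloor n/1217\rfloor$, which exceeds $1.7n$ for large $n$.

b) Doubling requires some restriction on $n/d$. By (4), the vectors $f^{-1}(y)$ of a stored set lie in an affine subspace of dimension at most $n$. If $n<d$, this fails for a nonempty open set of $(n+2)$-tuples, and that set contains $k$-independent tuples. Hence $C_k(n,d)=n+1$ whenever $n<d$.

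c) The construction depends on continuous time. At an active memory the loop matrix has large negative eigenvalues. In (2) they produce damped oscillations, whereas under the discrete-time update they would make the equilibrium unstable.

## V. CONCLUSIONS

For tanh neurons and vectors in general position, the capacity of the two-layer analog memory is asymptotically $2n$ when $d$ and $n/d$ are large. In this regime the network stores asymptotically one real number per weight, and asymptotic stability costs nothing to first order. Under weaker independence assumptions, (1) shows how the excess over $n$ is governed by the number of vectors that are guaranteed to be affinely independent.

We have not estimated the basins of attraction, nor excluded spurious equilibria or limit cycles. Also left open are the leading constant when $n/d\ge1$ stays bounded, and the exact excess over $n+1$ for small $k$, including the case of arbitrary vectors.

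## REFERENCES

[1] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81, pp. 3088–3092, 1984.

[2] A. Atiya and Y. S. Abu-Mostafa, "An analog feedback associative memory," *IEEE Trans. Neural Networks*, vol. 4, pp. 117–126, 1993.

[3] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, pp. 193–215, 1988.

[4] E. D. Sontag, "Feedforward nets for interpolation and classification," *J. Comput. Syst. Sci.*, vol. 45, pp. 20–48, 1992.

[5] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," in *Advances in Neural Information Processing Systems 33*, 2020.

[6] L. Madden and C. Thrampoulidis, "Memory capacity of two layer neural networks with smooth activations," arXiv:2308.02001, 2023.

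[7] A. Radhakrishnan, M. Belkin, and C. Uhler, "Overparameterized neural networks implement associative memory," *Proc. Natl. Acad. Sci. USA*, vol. 117, pp. 27162–27170, 2020.

[8] Y. Jiang and C. Pehlevan, "Associative memory in iterated overparameterized sigmoid autoencoders," in *Proc. Int. Conf. Machine Learning*, 2020.

[9] H. Ramsauer *et al.*, "Hopfield networks is all you need," arXiv:2008.02217, 2020.

[10] M. Shafiei Kafraj, D. Krotov, and P. E. Latham, "A biologically plausible dense associative memory with exponential capacity," arXiv:2601.00984, 2026.

[11] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, pp. 417–425, 1958.

[12] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[13] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, pp. 5–42, 1988.

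[14] C. S. Ballantine, "Stabilization by a diagonal matrix," *Proc. Amer. Math. Soc.*, vol. 25, pp. 728–734, 1970.
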